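# ADAPTIVE CONTROL OF CONSTRAINED MARKOV CHAINS WITH IRREVERSIBLE ACTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A finite controlled Markov chain has an unknown transition law. One expected average cost is to be minimized while several others are kept below given levels. The chain may be multichain, so that some actions cannot be undone and have to be taken on finitely many observations.

We assume that the law belongs to a known compact family of feasible models with a common transition graph, and that the chain starts in a communicating class in which the controller has a choice. We also assume that each such class determines all transition probabilities outside the uncontrolled absorbing classes. We prove that one policy is then exactly optimal for the whole family **if and only if** the associated Linear Program has an optimal solution of the following kind: it depends only on those probabilities, and the expected number of uses of each irreversible action is either identically zero, or positive and lower semicontinuous. Strict feasibility and uniqueness are not required.

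For semialgebraic families the criterion reduces to a finite test, and is decidable. Without the assumption on what the classes determine, the existence of an optimal adaptive policy is undecidable. Finally, when waiting is costly and the parametrization is smooth, the best exponent of growth of the worst-case regret and constraint violation is $\max\{0,1-\alpha^*/2\}$, where $\alpha^*$ is the best Hölder exponent of such a solution. Every exponent in $(0,1)$ occurs.

Keywords: Multichain Markov decision processes, average-cost constraints, adaptive control, Bernoulli factories, semicontinuous selections.

## INTRODUCTION

The classical theory of adaptive control of Markov chains relies on the fact that an average cost forgets early mistakes; see Mandl [21], Borkar and Varaiya [4] and the survey of Kumar [20]. Altman and Shwartz [1,2] brought this theory to problems with several constraints. They showed in [1] that certainty equivalence can fail, because the solution of the underlying Linear Program may jump as the parameters vary. They recovered continuity, and hence optimality, from strict feasibility and uniqueness, for chains that are irreducible under every stationary deterministic policy. Later work bounds the regret and the constraint violation: see Singh, Gupta and Shroff [28], Chen, Jain and Luo [8], and Yu, Bae and Lee [30], who obtain square-root bounds for weakly communicating models. In these settings too, a mistake can be repaired.

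When the law is known, no such condition is needed. Hordijk and Kallenberg [17] solved the constrained problem for arbitrary finite models. The adaptive version meets a new obstacle. An optimal policy typically takes an irreversible action with a probability that depends on the unknown law. Substituting an estimate introduces a bias, and the bias stays in the average costs for ever. Learning can indeed be impossible when the right recurrent class is unknown, as in the example of Chen [9]. Finite families of models have been studied by Raskin and Sankur [25] for other objectives. We know of no earlier criterion for solvability of the constrained multichain problem.

Such a criterion is obtained below, under the assumptions of Section 1: a compact family of feasible models with a common graph, an initial class in which the controller can wait, and the same information in every class in which it has a choice. The criterion identifies exactly how much continuity of the Linear Program is needed. In the variables that describe recurrent behavior, none is needed. In the variables that count irreversible actions, lower semicontinuity together with a constant support is necessary and sufficient (Theorem 3.5). The Linear Program is set up in Section 2, and the policy is built in Section 3. It releases the irreversible actions in infinitely many small continuous installments, each drawn with exactly the right probability, and it time-shares between installments.

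Section 4 turns the criterion into a test. For a semialgebraic family of dimension $d$, it is enough to apply a one-sided lower limit $d$ times to the optimal sets (Theorem 4.5). If different classes may carry different information, then no algorithm decides solvability, even with one constraint (Theorem 4.6). In Section 5 we determine when probing can stop after a finite time in the irreducible case. We then show that, when waiting is costly and the parametrization is smooth, the smoothness of the optimal solution determines the exponent of the loss (Theorem 5.4).

Several tools are borrowed. Exact simulation of a function of an unknown probability is the Bernoulli factory of Keane and O'Brien [18], extended to several parameters in [23,24]. Dughmi, Hartline, Kleinberg and Niazadeh [14] used factories to satisfy incentive constraints exactly. Holtz, Nazarov and Peres [16] related the running time of a one-coin factory to smoothness, and Taylor [29] relates running times for dice to polynomial approximation. Our Appendix proves the form of this relation that we need, for exponents only but on arbitrary compact sets. Iterated lower limits were used for continuous selections by Brown [6], and in the form of Glaeser refinements by Fefferman and Kollár [15].

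## 1. MODEL AND ASSUMPTIONS

The state space $\mathbf X$ and the nonempty action sets $\mathbf A(x)$ are finite. A *pair* is a couple $(x,a)$ with $a\in\mathbf A(x)$. The transition law $P=\{P_{xax'}\}$ is an unknown member of a known set $\Theta$. The initial state $X_1$ is fixed. A policy $u$ may use $\Theta$, the history and independent randomization. It is given neither $P$ nor a horizon.

For known cost functions $d^0,\dots,d^K$ put

$$D^k(P,u)=\limsup_{T\to\infty}\frac1T E^u_P\sum_{t=1}^T d^k(X_t,A_t).\tag{1.1}$$

The problem **COP**$(P)$ is to minimize $D^0(P,u)$ subject to $D^k(P,u)\le V_k$, $1\le k\le K$. Denote its value by $V_0(P)$, and write $V_k(P)=V_k$ for $k\ge1$. A policy is *optimal for* **ACOP** if $D^k(P,u)\le V_k(P)$ for all $0\le k\le K$ and all $P\in\Theta$. Equivalently, the *loss*

$$L_T(P,u)=\max_{0\le k\le K}\Big[E_P^u\sum_{t=1}^Td^k(X_t,A_t)-TV_k(P)\Big]^+\tag{1.2}$$

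is $o(T)$ for every $P$. The loss is the larger of the regret and the constraint violation. As in [1], the constraints concern expectations and not sample paths.

**H1:** $\Theta$ is compact, all its members have the same positive entries, and COP$(P)$ is feasible for every $P\in\Theta$.

We use the decomposition of [11,27]. An *end component* is a nonempty set of pairs whose states form a set that is closed and strongly connected under those pairs. The maximal end components are called *classes*. They have disjoint sets of states, and by H1 they do not depend on $P$. A pair is *reversible* if it belongs to a class. The set of the remaining, *irreversible*, pairs is denoted by $I$.

A class is *passive* if each of its states has only one available action. Such a class is never left. All other classes are *active*.

**H2:** The initial state lies in an active class.

**H3:** If two laws in $\Theta$ agree on the pairs of one active class, then they agree on all pairs outside the passive classes.

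H3 holds if every active class identifies $P$. It also holds, with no identifiability at all, if there is one active class and the transitions of the irreversible pairs are known. Passive classes may have parameters that cannot be learned before they are entered.

Let $p=p(P)$ consist of the rows of $P$ outside the passive classes. Put $\Pi=p(\Theta)$ and $\Theta_p=\{P\in\Theta:p(P)=p\}$. Inequalities, positive parts and lower limits of vectors are taken coordinatewise. H1–H3 are in force except where stated otherwise.

## 2. THE NON-ADAPTIVE CASE

The facts in this section are versions of known ones [5,12,17]. We need them uniformly in the parameter.

### 2.1 Flows

A *node* is either a class, or a single state that lies in no class. Node $0$ is the initial class. For $e\in I$ let $o(e)$ be the node of its state, and let $Q(e,j)$ be the probability that $e$ leads to node $j$. For $y\in\mathbb R_+^I$ define

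$$\mathrm{in}_j(y)=\sum_e y_eQ(e,j),\qquad \mathrm{out}_j(y)=\sum_{o(e)=j}y_e,\qquad s_j(p,y)=1\{j=0\}+\mathrm{in}_j(y)-\mathrm{out}_j(y).$$

The $s_j$ sum to one. Let $Y(p)$ be the set of $y\ge0$ for which $s_j\ge0$ at the classes and $s_j=0$ at the other nodes.

**Lemma 2.1:** *(i) If $y\ge0$ and $\mathrm{in}_j(y)=\mathrm{out}_j(y)$ for all $j$, then $y=0$. (ii) There is a constant $M$ that bounds the expected number of irreversible actions, for all laws, initial states and policies. It also bounds $\sum_ey_e$ on every $Y(p)$.*

**Proof:** (i) Suppose $y\neq0$, and let $J$ be the set of nodes with positive outflow. The pairs in the support of $y$ lead only into $J$, so they define a directed graph on $J$. Take a closed strongly connected subset of this graph. The classes in that subset, together with the pairs of the support that start in it, form an end component. This component contains an irreversible pair, which is impossible.

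(ii) Fix $p$. By (i) and Gordan's theorem of the alternative there is a function $w$ on the nodes with
$$w(o(e))-\sum_jQ(e,j)w(j)\ge2,\qquad e\in I.$$
Adding a constant makes $w\ge0$. For $p'$ near $p$ the inequalities hold with $1$ in place of $2$. Under such $p'$, the value of $w$ at the current node plus the number of irreversible actions taken so far is a nonnegative supermartingale. Moreover $\sum_ey_e\le w(0)-\sum_js_jw(j)\le\max w$ on $Y(p')$. Finitely many of these neighborhoods cover $\Pi$. $\square$

### 2.2 The Linear Program

For a class $j$, let $G_j$ be the set of stationary deterministic policies on $j$ that use only its pairs and have a single recurrent class. For passive $j$ this set has one element. The average costs $D_g^k(P)$ of $g\in G_j$ are rational and continuous on $\Theta$.

Every probability vector on the pairs of $j$ that satisfies the balance equations is a mixture of the stationary distributions of the policies in $G_j$. Indeed, an extreme such vector is the stationary distribution on a recurrent class of a deterministic policy [12], and the other states of $j$ can be directed into that class.

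**LP$(P)$:** Minimize $\sum_gz_gD_g^0(P)$ over $y\in Y(p)$ and $z\ge0$, subject to

$$\sum_{g\in G_j}z_g=s_j(p,y)\quad\text{for every class }j,\tag{2.1a}$$
$$\sum_gz_gD^k_g(P)\le V_k,\qquad 1\le k\le K.\tag{2.1b}$$

The *flow* $y^u$ of a policy $u$ is the vector of the expected total numbers of uses of the irreversible pairs.

**Lemma 2.2:** *(i) The flow depends on $P$ only through $p$, and $y^u(p)\in Y(p)$. The probability of remaining eventually in class $j$ is $s_j(p,y^u(p))$. There is a $z\ge 0$ satisfying (2.1a) with $y=y^u(p)$ such that $\sum_gz_gD_g^k(P)\le D^k(P,u)$ for all $k$ and all $P\in\Theta_p$.*

*(ii) The value of LP$(P)$ is $V_0(P)$, and it is lower semicontinuous on $\Theta$.*

**Proof:** (i) Until a passive class is entered, the law of the process depends only on $p$. Counting entrances and exits shows that the probability of being at node $j$ tends to $s_j(p,y^u(p))$. By Lemma 2.1 the node changes finitely often, and the last node is a class.

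Choose horizons along which the expected frequencies of the pairs in the active classes converge. On an active class $j$ the limit has mass $s_j$. It satisfies the balance equations, since the irreversible pairs have bounded expected counts. Decompose it over $G_j$ to obtain the $z_g$. All this depends only on $p$. On a passive class, under every $P\in\Theta_p$, the expected frequencies converge to $s_j$ times the stationary distribution. Thus $\sum_gz_gD^k_g(P)$ is a limit point of the averages in (1.1).

(ii) Let $(y,z)$ be feasible for LP$(P)$. At time $1$ and after each irreversible action, if the node is $j$, select a pair $e$ with $o(e)=j$ or a policy $g\in G_j$, with probabilities proportional to $y_e$ and $z_g$. In the first case go to the state of $e$ by reversible actions and use $e$. In the second case follow $g$ for ever.

The expected numbers of selections at the nodes form the minimal nonnegative solution of a linear system, and $1\{j=0\}+\mathrm{in}_j(y)$ is also a solution. Hence $g$ is selected with probability at most $z_g$. These probabilities sum to one by Lemma 2.1, and so do the $z_g$, so they are equal. Together with (i) this identifies the value. The set of feasible triples $(P,y,z)$ is compact, which gives lower semicontinuity. $\square$

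Define
$$B(p)=\{y:\ \text{for some } z,\ (y,z)\text{ is optimal for LP}(P)\text{ for every }P\in\Theta_p\}.$$
This set is compact and convex, and it may be empty. When $p$ determines $P$, it is just the projection of the optimal set on the irreversible variables. A *selection* of $B$ is a function $y$ on $\Pi$ with $y(p)\in B(p)$ for every $p$.

## 3. THE ADAPTIVE CASE: EXACT RANDOMIZATION

Call a function $y:\Pi\to\mathbb R^I_+$ *admissible* if each coordinate is either identically zero, or strictly positive and lower semicontinuous.

**Lemma 3.1:** *The flow of every policy is admissible.*

**Proof:** $y^u_e(p)$ is the sum of the probabilities of the finite histories that end with $e$. Such a history has not entered a passive class. Its probability is therefore a nonnegative constant times a product of entries of $p$. By H1 each term is continuous, and is either identically zero or everywhere positive. $\square$

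For the converse we fix an admissible selection $y$ of $B$, with support $F\subset I$, and construct an optimal policy whose flow is $y$.

### 3.1 Randomizing with an unknown probability

*Probing* in a class means choosing uniformly among the reversible actions at the current state. This makes the class an irreducible chain. A *sample* from the class consists of one observed successor for each of its pairs.

Given $n$ independent samples from an active class, let $\hat p_n$ be a point of $\Pi$ whose rows on that class are nearest to the empirical ones. By H3 and compactness, $p$ is a uniformly continuous function of these rows. Chebyshev's inequality then gives, for every continuous $\varphi$,

$$\sup_{p\in\Pi}E_p|\varphi(\hat p_n)-\varphi(p)|\to0.\tag{3.1}$$

The argument for the next lemma is that of Keane and O'Brien [18].

**Lemma 3.2:** *Let $q(p)$ be a strictly positive probability vector, continuous on $\Pi$. For each active class there is a procedure which asks for finitely many samples from that class, and whose output has exactly the law $q(p)$ for every $p$.*

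**Proof:** Put $q_1=q$. Given a continuous positive probability vector $q_i$, use (3.1) to choose $n_i$ so that the polynomial $h_i(p)=E_p\,q_i(\hat p_{n_i})$ satisfies $h_i<2q_i$ on $\Pi$. Then $q_{i+1}=2q_i-h_i$ is again a continuous positive probability vector. It follows that $q=\sum_{i\ge1}2^{-i}h_i$. Draw $i$ with probability $2^{-i}$, ask for $n_i$ samples, and draw the output from $q_i(\hat p_{n_i})$. $\square$

### 3.2 Building the flow in installments

Lemma 3.2 cannot be applied to the probabilities used in Lemma 2.2(ii). They are ratios of semicontinuous functions, and need not be semicontinuous in either direction. We decompose the flow instead.

A *route* $f$ consists of an irreversible pair $e$ at an active class, denoted $o(f)$, and an action for each state outside the classes. To execute it, probe until the state of $e$ is reached, use $e$, and use the prescribed actions until the state is again in a class. Let $\nu_f(p)\in\mathbb R^I_+$ be the flow of one execution. It is finite by Lemma 2.1 and continuous in $p$, and its support $S_f$ does not depend on $p$. We keep only the routes with $S_f\subset F$, and let $R$ be their number.

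The functions
$$b^n_e(p)=\inf_{p'\in\Pi}\{y_e(p')+n|p-p'|\},\qquad n\ge1,$$
are continuous, are positive for $e\in F$, and increase to $y_e$. Starting with $y^0=0$, and writing $m^n_j=s_j(p,y^n)$, define

$$\kappa^n=b^n-y^{n-1},\qquad q_f^n=\frac1{2R}\min\Big\{1,\ \min_{e\in S_f}\frac{\kappa^n_e}{\nu_f(e)}\Big\},\qquad y^n=y^{n-1}+\sum_fm^{n-1}_{o(f)}\,q^n_f\,\nu_f.\tag{3.2}$$

These formulas describe a sequence of *rounds*. If the chain is in class $j$ at round $n$, it executes each route $f$ with $o(f)=j$ with probability $q^n_f$. With the remaining probability, which is at least $1/2$, it stays. By induction, $y^n$ is the flow of the first $n$ rounds and $m^n$ is the law of the class occupied after them.

**Lemma 3.3:** *Every $q_f^n$ is continuous and strictly positive, and $y^n(p)\uparrow y(p)$ for every $p$.*

**Proof:** By (3.2), $y^n-y^{n-1}\le\kappa^n/2$, so that $\kappa^{n+1}\ge\kappa^n/2$. By induction all the functions are continuous, $\kappa^n>0$ on $F$, and $y^n\le y$.

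Fix $p$. Put $\kappa=y-\lim y^n=\lim\kappa^n$ and $m=\lim m^n$. Then
$$\mathrm{out}_j(\kappa)-\mathrm{in}_j(\kappa)=m_j-s_j(p,y).$$
These numbers sum to zero, and they vanish outside the classes. Suppose $\kappa\ne0$. By Lemma 2.1(i) one of them is positive. There is therefore a class $j$ with $m_j>0$, and a pair $e$ at $j$ with $\kappa_e>0$.

Every state outside the classes that has positive inflow under $\kappa$ also has an action on which $\kappa$ is positive. Choosing such actions completes $e$ to a route $f$ with $\kappa>0$ on $S_f$. This route was kept, and $m_j^{n-1}q^n_f$ has a positive limit. Hence the increments of $y^n$ do not tend to zero, which contradicts its convergence. $\square$

### 3.3 The optimal control

Inside the classes we time-share among deterministic policies, following the idea of [1]. The weights used in different classes have to fit together, although they are computed on different sample paths. We arrange this by using one sequence of continuous rules on all paths. Put

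$$\Phi_n(p,z)=\max_{P'\in\Theta}\ \max_{0\le k\le K}\Big\{\sum_gz_gD_g^k(P')-V_k(P')-n|p-p(P')|\Big\}.$$

This function is continuous. It is convex in $z$, and Lipschitz in $z$ uniformly in $n$. Since $\Theta$ is compact and $V_0$ is lower semicontinuous, $\Phi_n(p,z)$ decreases to the same maximum taken over $\Theta_p$ only.

Let $\gamma$ range over the vectors whose restriction to each $G_j$ is a probability vector, and write $(m\cdot\gamma)_g=m_j\gamma_g$ for $g\in G_j$. Let $\gamma^n(p)$ minimize
$$\Phi_n(p,m^n(p)\cdot\gamma)+|\gamma|^2/n.$$
The minimizer is unique, and hence continuous in $p$.

Write $s=s(p,y(p))$. Since $y(p)\in B(p)$, some $\gamma^*$ satisfies $\lim_n\Phi_n(p,s\cdot\gamma^*)\le0$. By Lemma 3.3, $m^n(p)\to s$. Comparing $\gamma^n(p)$ with $\gamma^*$ gives

$$\limsup_{n\to\infty}\sum_js_j\sum_{g\in G_j}\gamma^n_g(p)D^k_g(P)\le V_k(P),\qquad P\in\Theta_p,\quad 0\le k\le K.\tag{3.3}$$

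By (3.1) we can choose $n(r)\to\infty$ so slowly that, for every active class,

$$\sup_pE_p|\gamma^{n(r)}(\hat p_r)-\gamma^{n(r)}(p)|\to0.\tag{3.4}$$

Divide time into blocks, the $r$th of length $r^3$. A block is *regular* if no route is starting or in progress when it begins.

**Algorithm 3.4:**

1. Open round $1$. Round $n$, when opened in an active class $j$, runs the procedure of Lemma 3.2. Its outcomes are the routes $f$ with $o(f)=j$, with probabilities $q^n_f$, and "stay".
2. If block $r$ is regular and begins in an active class $j$, probe during its first $r^2$ slots. Pass the observed successors to the open round.
3. Compute $\hat p_r$ from the first $r$ successors of each pair in these slots. Draw $g\in G_j$ according to $\gamma^{n(r)}(\hat p_r)$, and use it for the rest of the block. If there are too few observations, use any $g\in G_j$.
4. At the end of the block, close the round if it has received all the samples it asked for. If its outcome is a route, execute it, and then use reversible actions until the next block begins. After closing a round and executing its route, if any, open the next round.

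Once a passive class is entered there is nothing more to decide.

**Theorem 3.5:** *Under H1–H3, ACOP has an optimal policy if and only if $B$ has an admissible selection. The flows of the optimal policies are exactly the admissible selections of $B$, and Algorithm 3.4 realizes any one of them.*

**Proof:** The flow of an optimal policy is a selection of $B$ by Lemma 2.2, and it is admissible by Lemma 3.1.

Conversely, run Algorithm 3.4 under $P\in\Theta_p$. Realize the process with a separate i.i.d. list of successors for every round and every pair. The transitions of step 2 are read from the lists of the open round, and all other transitions from further independent lists. The outcome of a round is a function of its own lists and its own randomization. It therefore has the law prescribed by (3.2), however long the round lasts. Each round closes almost surely, since otherwise every pair of its class would be probed infinitely often. By Lemma 3.3 the flow of the policy is $y$.

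By Lemma 2.1 only finitely many routes are executed, and each takes a finite time. So the probability that block $r$ is regular and begins in class $j$ tends to $s_j$. Condition on the history at the start of such a block.

If $j$ is active, then with probability tending to one each of its pairs is used at least $r$ times in step 2. The first $r$ successors of the pairs can be coupled with $r$ independent samples, so (3.4) applies. Also, $t$ slots under $g$ have expected cost $tD^k_g(P)+O(1)$. Hence the conditional expectation of the sum of $d^k$ over the block is
$$r^3\Big[\sum_{g\in G_j}\gamma_g^{n(r)}(p)D_g^k(P)+o(1)\Big],$$
uniformly in the history. The same formula holds for passive $j$.

Now sum over the blocks. The last block is a vanishing fraction of the horizon, so (3.3) gives $D^k(P,u)\le V_k(P)$ for all $k$. $\square$

**Remark:** The theorem places no regularity requirement on $z$. In particular, if all pairs form one active class, then $I$ is empty and H1 alone is enough.

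## 4. THE CONTROL LAWS

It remains to decide whether an admissible selection exists. The following example shows that the direction of a jump matters.

**Example 4.1:** The state consists of a mode, $W$ or $L$, and a bit $\xi$. The bit is redrawn in every slot with mean $\frac12+t$, where $t\in[-\frac14,\frac14]$ is unknown. The chain starts in mode $W$. There the controller may wait or, when $\xi=0$, move to the passive mode $L$. The flow $y$ is the probability of moving. Require that
$$\text{the average of }(1\{L\}-\tfrac23)(\xi-\tfrac12)\text{ be zero},\qquad\text{the average of }1\{L\}\text{ lie in }[\tfrac13,\tfrac56].$$
These are four inequality constraints. They say that $(y-\frac23)t=0$ and $\frac13\le y\le\frac56$.

If $d^0=1\{L\}$, the optimal flow is $\frac23$ for $t\ne0$ and $\frac13$ for $t=0$. It is admissible, so an optimal adaptive policy exists, although the value and the optimal flow are discontinuous. If $d^0=-1\{L\}$, the optimal flow at $t=0$ is $\frac56$, and no optimal adaptive policy exists.

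### 4.1 A finite test

Assume in this subsection that $\Theta$ is semialgebraic, and put $d=\dim\Pi$. We use the following facts from [3]. Sets defined by first-order formulas over the reals are semialgebraic, and sentences with rational coefficients are decidable. Closure preserves dimension. A semialgebraic function on $Z$ is continuous outside a semialgebraic subset of dimension less than $\dim Z$.

For a compact convex $H\subset\mathbb R^I$ let
$$\mathrm{gap}(w,H)=\min_{y\in H}|(w-y)^+|,\qquad \mathrm{gap}(w,\emptyset)=\infty.$$
For nonempty $H$ this function of $w$ is convex, nondecreasing and $1$-Lipschitz. For $F\subset I$ define

$$B_0^F(p)=\{y\in B(p):y_e=0\text{ for }e\notin F\},$$
$$B^F_{i+1}(p)=\{y\in B^F_i(p):\ \mathrm{gap}(y,B_i^F(p'))\to0\text{ as }p'\to p\text{ in }\Pi\}.\tag{4.1}$$

These sets are compact, convex and uniformly bounded, and their graphs are semialgebraic. We omit $F$ when it is fixed. Continuity of set-valued maps refers to the Hausdorff distance. The next lemma is a special case of a result of Daniilidis and Pang [10].

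**Lemma 4.2:** *Let $H$ have a bounded semialgebraic graph, and nonempty compact values, on a nonempty compact semialgebraic set $Z$. Then the closure of its set of discontinuities has dimension less than $\dim Z$.*

**Proof:** $H$ is continuous wherever all the functions $\mathrm{dist}(w,H(\cdot))$ with rational $w$ are continuous. Its set of discontinuities is thus covered by countably many semialgebraic sets of lower dimension. Being semialgebraic, it has lower dimension itself. $\square$

**Lemma 4.3:** *Suppose that $B_d(p)\ne\emptyset$ for all $p$. Then $B_{d+1}=B_d$. Moreover there are closed sets $\Pi=Z_0\supset\dots\supset Z_{d+1}=\emptyset$ such that the restriction of $B_d$ to each $Z_i\setminus Z_{i+1}$ is continuous.*

**Proof:** Let $Z_{i+1}$ be the closure of the set of discontinuities of the restriction of $B_i$ to $Z_i$. By Lemma 4.2, $Z_{d+1}=\emptyset$.

The operation (4.1) is local. So if $B_{i+1}=B_i$ on a relatively open subset of $\Pi$, then all later sets agree with $B_i$ there. Both claims will therefore follow once we show that $B_{i+1}=B_i$ outside $Z_{i+1}$, for $0\le i\le d$.

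For $i=0$ this follows from continuity. Suppose it holds for $i-1$. Then $B_{i+1}=B_i=B_{i-1}$ outside $Z_i$. Let $p\in Z_i\setminus Z_{i+1}$ and $y\in B_i(p)$. As $p'\to p$ within $Z_i$, we have $\mathrm{gap}(y,B_i(p'))\to0$ by continuity. As $p'\to p$ outside $Z_i$, this gap equals $\mathrm{gap}(y,B_{i-1}(p'))$, which tends to zero because $y\in B_i(p)$. Hence $y\in B_{i+1}(p)$. $\square$

**Lemma 4.4:** *Suppose that every $B^F_d(p)$ contains a vector that is positive on $F$. Then $B^F_d$ has an admissible selection.*

**Proof:** Write $H=B_d^F$. We construct a lower semicontinuous selection, positive on $F$, on $Z_d,Z_{d-1},\dots,Z_0$ in turn. Suppose $y$ has been constructed on $Z=Z_{i+1}$. The set $U=Z_i\setminus Z$ is relatively open in $Z_i$, and $H$ is continuous on it.

For $p\in U$ let $y^\circ(p)$ maximize $\prod_{e\in F}y_e$ over $H(p)$. It is unique, positive on $F$ and continuous. If $Z$ is empty, take $y=y^\circ$.

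Otherwise put $t(p')=\mathrm{dist}(p',Z)$ and
$$b_e^n(p')=\inf_{p\in Z}\{y_e(p)+n|p'-p|\}.$$
These functions are continuous and nondecreasing in $n$, and on $Z$ they increase to $y$. For $p\in Z$, the identity $B_{d+1}=B_d$ gives
$$\mathrm{gap}(b^n(p'),H(p'))\le|b^n(p')-b^n(p)|+\mathrm{gap}(y(p),H(p'))\to0\qquad\text{as }p'\to p.$$
Since $Z$ is compact, there are numbers $\epsilon_n$, strictly decreasing to $0$, such that the left side is at most $1/n$ whenever $t(p')\le\epsilon_n$.

Define a continuous function $w$ on $U$ as follows. It equals $b^1$ where $t\ge\epsilon_2$. On $\epsilon_{n+2}\le t\le\epsilon_{n+1}$ it passes, linearly in $t$, from $b^n$ at $t=\epsilon_{n+1}$ to $b^{n+1}$ at $t=\epsilon_{n+2}$. On this range $w\ge b^n$, and $\mathrm{gap}(w,H)\le1/n$ by convexity. Consequently, as $p'\to p\in Z$ within $U$,
$$\liminf w(p')\ge y(p),\qquad\mathrm{gap}(w(p'),H(p'))\to0.$$

Let $y^\bullet(p')$ minimize $|(w(p')-v)^+|+t(p')|v|^2$ over $v\in H(p')$. It is unique and continuous on $U$. Since $H$ is bounded, $|(w-y^\bullet)^+|\to0$ as $t\to0$. On $U$ set
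$$y=\frac{y^\bullet+t\,y^\circ}{1+t}.$$
This is a continuous selection on $U$, positive on $F$. Its lower limit at each $p\in Z$ is at least $y(p)$. The extended function is therefore lower semicontinuous on $Z_i$. $\square$

**Theorem 4.5:** *Assume H1–H3, and let $\Theta$ be semialgebraic with $d=\dim\Pi$. Then ACOP has an optimal policy if and only if, for some $F\subset I$, every $B^F_d(p)$ contains a vector that is positive on $F$. When $\Theta$, the costs and the levels $V_k$ are specified by rational data, this condition is decidable.*

**Proof:** An admissible selection with support $F$ is a selection of $B^F_0$. By lower semicontinuity and induction it is a selection of every $B^F_i$. The converse is Lemma 4.4. Now apply Theorem 3.5. There are finitely many sets $F$, the dimension $d$ is computable, and for each $F$ the condition is a first-order sentence. $\square$

### 4.2 Classes with different information

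The next theorem shows that no algorithmic test survives the removal of H3. The simulation of machines by continuous maps that it uses is standard; compare [19].

**Theorem 4.6:** *There are fixed states, actions and costs, with $K=1$, for which the following problem is undecidable. Given a semialgebraic $\Theta$ with rational data that satisfies H1 and H2, determine whether ACOP has an optimal policy. This is so even when the transitions of all irreversible pairs are known.*

**Proof:** It is undecidable whether a two-counter machine halts when started with empty counters [22]. Let its instructions be $1,\dots,N$, the last being "halt". Encode the configuration $(i,a,b)$ as $(i/N,2^{-a},2^{-b})\in[0,1]^3$, and leave halting configurations fixed.

One step of the machine is affine on each of the disjoint boxes $\{i/N\}\times J\times J'$, where $J,J'\in\{[0,\frac12],\{1\}\}$. It is thus Lipschitz on their union. Extend each coordinate by the usual infimum formula and truncate to $[0,1]$. This produces, effectively, a continuous semialgebraic map $\Psi$ of the cube into itself. Let $\theta^*$ be the initial configuration, and put $\psi(\theta)=(N\theta_1-N+1)^+$. The machine halts if and only if $\psi(\Psi^n\theta^*)>0$ for some $n$.

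In the initial state of our model the controller may wait, or may move to class $1$ or class $2$, with probability $\frac12$ each. In class $i$, three independent coins with means $\frac14+\frac12\theta^i$ are tossed in every slot, where $\theta^i\in[0,1]^3$. From one state of class $i$ the controller may move either to a passive class $L_i$ or to a passive class $L_0$. Each class is entered at a fixed state.

The cost $d^0$ is $0$ in the passive classes and $1$ elsewhere. Each passive class tosses its own coin, with mean in $[\frac14,\frac34]$, and there $d^1=\pm30$ according to the outcome. Elsewhere $d^1=0$. Take $V_1=0$.

Write the probability of reaching $L_i$ as $\frac14+\frac18\varphi_i$, for $i=1,2$. For a policy that reaches a passive class almost surely, the constraint is an affine inequality in $(\varphi_1,\varphi_2)$, whose coefficients are set by the three passive coins. Let $\Theta$ be the union of the following compact families, in which $\theta$ ranges over the cube:

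- (a) $\theta^1=\theta^2=\theta$, with the constraint $\varphi_1\le\varphi_2$;
- (b) $\theta^1=\theta$, $\theta^2=\Psi\theta$, with the constraint $\varphi_2\le2\varphi_1$;
- (c) $\theta^1=\theta^2=\theta$, with the constraint $\varphi_1\ge\psi(\theta)$;
- (d) $\theta^1=\theta^2=\theta^*$, with the constraint $\varphi_1\le0$.

Each of these problems is feasible, with $V_0=0$.

An optimal adaptive policy must reach a passive class almost surely, and its $\varphi_i$ is a function of $\theta^i$ alone. By (a) and (b), $\varphi_1(\Psi\theta)\le2\varphi_1(\theta)$. Then (c) and (d) give $0\ge\varphi_1(\theta^*)\ge2^{-n}\psi(\Psi^n\theta^*)$ for all $n$. So the machine does not halt.

Conversely, suppose it does not halt. The function $\varphi=\sup_{n\ge0}2^{-n}\psi\circ\Psi^n$ is continuous, with values in $[0,1]$, and $\varphi_1=\varphi_2=\varphi$ satisfies (a)–(d). Leave the initial state at once. In class $i$ apply Lemma 3.2, with $\theta^i$ as the parameter, to choose $L_i$ with probability $\frac12+\frac14\varphi(\theta^i)$ and $L_0$ otherwise. This policy is optimal. $\square$

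## 5. APPLICATIONS

### 5.1 When probing can stop

Suppose, as in [1], that the chain is irreducible under every stationary deterministic policy. Then LP$(P)$ involves only $z$, and it is the time-sharing program of [1]. The adaptive policies of [1] probe for ever. Call a policy *terminating* if, at an almost surely finite stopping time, it selects a stationary deterministic policy and follows it from then on.

**Corollary 5.1:** *Assume H1 and irreducibility under every stationary deterministic policy. A terminating optimal policy for ACOP exists if and only if LP$(P)$ has an optimal solution $z(P)$ that is continuous on $\Theta$ and has constant support.*

**Proof:** At one fixed state add, for each $g$, an action that behaves like the action of $g$ but leads into a passive copy of the chain controlled by $g$. Add the constraint that the original states have frequency zero. The enlarged model satisfies H1–H3 and has the same value.

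Its optimal policies correspond to the terminating optimal policies of the original model, because a commitment can be postponed to the next visit to the fixed state. Its set $B$ is the optimal set of LP$(P)$. Finally, lower semicontinuous functions whose sum is one are continuous. The claim follows from Theorem 3.5. $\square$

### 5.2 The growth of the loss

We turn to models in which a final decision has to be made and delay has a price.

**H4:** (a) For every $P\in\Theta$, every optimal solution of LP$(P)$ has $s_j=0$ at the active classes. (b) At every pair outside the passive classes, $d^0$ exceeds the average cost $D_g^0(P)$ of every passive class, for every $P\in\Theta$. (c) On $\Pi$, $p$ is the restriction of a $C^\infty$ function of the rows of the initial class.

Part (c) is automatic if there is one active class and the irreversible transitions are known.

For non-integer $\alpha>0$, say that a function on $\Pi$ is $C^\alpha$ if it is the restriction of a function on the ambient Euclidean space whose derivatives of order $\lfloor\alpha\rfloor$ are locally Hölder of order $\alpha-\lfloor\alpha\rfloor$. Define
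$$\alpha^*=\sup\{\alpha:\ B\text{ has an admissible }C^\alpha\text{ selection}\},$$
with $\alpha^*=0$ if there is none. Let $\tau$ be the time of entrance into a passive class. The next two lemmas are proved in the Appendix.

**Lemma 5.2:** *Let $\Sigma$ be a compact subset of the interior of a probability simplex. Let $q$ be a $C^\alpha$ vector function on the simplex, whose coordinates sum to one and are positive on $\Sigma$. Let $0<\beta<\alpha/2$. Then there is a procedure which, for every $\pi\in\Sigma$, turns $N$ independent draws from $\pi$ into one draw from $q(\pi)$. The law of $N$ does not depend on $\pi$, and $\Pr(N>n)=O(n^{-\beta})$.*

**Lemma 5.3:** *If $\sup_P\Pr^u_P(\tau>t)=O(t^{-\beta})$ for some $\beta>0$, then $y^u$ is $C^\alpha$ for every non-integer $\alpha\in(0,2\beta)$.*

**Theorem 5.4:** *Under H1–H4,*
$$\inf\Big\{\rho\ge0:\ \sup_{P\in\Theta}L_T(P,u)=O(T^\rho)\text{ for some policy }u\Big\}=\max\Big\{0,\,1-\frac{\alpha^*}2\Big\}.$$
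*If $\alpha^*>2$, then some policy has a loss that is bounded uniformly in $T$ and $P$.*

**Proof:** We first compare loss with delay. Let $u$ be optimal. By Lemma 2.2 and H4(a), $\tau<\infty$ almost surely. Let $\bar D^k$ be the average cost of the passive class that is reached. Then $E\bar D^k\le V_k(P)$, with equality for $k=0$. Uniformly in $P$,
$$E\sum_{t=1}^Td^k(X_t,A_t)=T\,E\bar D^k+E\sum_{t\le T,\ t<\tau}\big(d^k(X_t,A_t)-\bar D^k\big)+O(1).$$
By H4(b) and compactness there are constants $c,C>0$ such that

$$c\,E\min\{\tau,T\}-C\le L_T(P,u)\le C\,E\min\{\tau,T\}.\tag{5.1}$$

Suppose a policy has worst-case loss $O(T^\rho)$ with $0\le\rho<1$. It is then optimal, and (5.1) gives $\Pr(\tau>T)=O(T^{\rho-1})$ uniformly in $P$. By Theorem 3.5 and Lemma 5.3, $\alpha^*\ge2(1-\rho)$. This is the lower bound.

The upper bound is trivial if $\alpha^*=0$. Otherwise let $y$ be an admissible $C^\alpha$ selection with support $F$, and let $0<\beta<\alpha/2$. Let $J$ be the set of nodes with positive outflow. By H4(a), $J$ contains $0$, and the pairs of $F$ lead only to $J$ or to passive classes.

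A *plan* $f$ assigns to each $j\in J$ a pair $f(j)\in F$ at $j$. It is executed by probing at each node $j$ until the state of $f(j)$ is reached, and then using that pair. Put $\sigma_e=y_e/\mathrm{out}_{o(e)}(y)$ for $e\in F$, and define matrices on $J\times J$ by
$$Q_f(i,j)=Q(f(i),j),\qquad Q_\sigma(i,j)=\sum_{e\in F,\ o(e)=i}\sigma_eQ(e,j).$$
By Lemma 2.1 their spectral radii are less than one. Hence the numbers

$$q_f=\frac{\det(\mathrm{Id}-Q_f)}{\det(\mathrm{Id}-Q_\sigma)}\prod_{j\in J}\sigma_{f(j)}\tag{5.2}$$

are positive. They sum to one, because the determinant is linear in each row.

The row vector $\mu=\mathrm{out}(y)$ solves $\mu(\mathrm{Id}-Q_\sigma)=\delta_0$. The outflow $\mu^f$ of plan $f$ solves $\mu^f(\mathrm{Id}-Q_f)=\delta_0$. By Cramer's rule, $\mu_j^f\det(\mathrm{Id}-Q_f)$ is the determinant of $\mathrm{Id}-Q_f$ with row $j$ replaced by $\delta_0$. Linearity in the other rows gives, for $e\in F$ and $j=o(e)$,
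$$\sum_{f:\,f(j)=e}q_f\,\mu^f_j=\sigma_e\mu_j=y_e.$$
So drawing a plan from $q$ and executing it produces the flow $y$. Since all the mass ends in passive classes, the flow determines $z$, and the resulting policy is optimal.

Let $\pi$ be the law of one sample from the initial class. By H1 it ranges over a compact subset of the interior of a simplex, and the rows of the initial class are its marginals. By H4(c) and (5.2), $q$ extends to a $C^\alpha$ function of $\pi$ near this subset. A cutoff extends it to the whole simplex, and one coordinate can be adjusted there to keep the sum equal to one. Draw the plan by Lemma 5.2.

The time needed to collect one sample, and the time needed to execute a plan, have exponential tails, uniformly in $P$ and in the past. For small $\epsilon>0$ it follows that
$$\Pr(\tau>t)\le\Pr(N>\epsilon t)+O(e^{-ct})=O(t^{-\beta}).$$
By (5.1) the loss is $O(T^{1-\beta})$ if $\beta<1$, and it is bounded if $\beta>1$. $\square$

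In particular the loss can be kept bounded whenever $B$ has an admissible selection that is a rational function without poles on $\Pi$. At a singular point of the Linear Program, on the other hand, any exponent can appear.

**Example 5.5:** Fix $0<\alpha<2$, and put $\varphi(t)=(1+|t|^\alpha)/3$ for $|t|\le\frac14$. Two independent bits $\xi_1,\xi_2$ are redrawn in every slot, with means $\frac12+t$ and $\frac12+t\varphi(t)$. The chain starts in a waiting mode. From one state of that mode the controller may move to either of two passive modes, $L$ and $R$.

Let $d^0$ be the indicator of the waiting mode. Let $d^1=-d^2$ equal $\xi_1-\xi_2$ in $L$, $\frac12-\xi_2$ in $R$, and $0$ while waiting. Take $V_1=V_2=0$. Then H1–H4 hold, and the optimal flows are given by
$$y_L+y_R=1,\qquad t\,(y_L-\varphi(t))=0.$$

The only admissible selection is $y_L=\varphi(t)$. It is $C^{\alpha'}$ for every $\alpha'<\alpha$. Now let $\alpha<\alpha'<2$. The vector of the two means, less $(\frac12,\frac12)$, is odd in $t$ and of order $|t|$. A $C^{\alpha'}$ extension would therefore give $y_L(t)+y_L(-t)-2y_L(0)=O(|t|^{\alpha'})$, whereas this quantity equals $\frac23|t|^\alpha$.

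Thus $\alpha^*=\alpha$, and the best exponent of the loss is $1-\alpha/2$. With twelve states and two constraints, it takes every value in $(0,1)$.

## APPENDIX

Both proofs use the following estimate. Let $r\ge2$, and let $\pi$ be a probability vector with entries bounded away from zero. If $\delta$ is a complex vector with $\sum_i\delta_i=0$ and $|\delta|\le1$, then

$$\sum_i\pi_i\,|1+\delta_i/\pi_i|^r\le1+C_r|\delta|^2.\tag{A.1}$$

This holds because the first-order term in Taylor's formula is $r\,\mathrm{Re}\sum_i\delta_i=0$.

**Proof of Lemma 5.2:** We combine Butzer's linear combinations of Bernstein polynomials [7] with a random choice of level, as in [26]. Values of $q$ are measured in the maximum norm.

Choose an integer $m>2\alpha$, and numbers $c_1,\dots,c_m$ with $\sum_lc_l\,l^{-i}=1\{i=0\}$ for $0\le i<m$. Put $\bar c=\sum_l|c_l|\ge1$. Let $\bar\pi_n$ be the empirical law of the first $n$ draws, and define
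$$S_n\varphi=\sum_lc_l\,\varphi(\bar\pi_{ln}).$$
If $\varphi$ is a polynomial of degree at most $m$, then $E_\pi\varphi(\bar\pi_n)$ is a polynomial in $1/n$ of degree less than $m$, with constant term $\varphi(\pi)$. Hence $E_\pi S_n\varphi=\varphi(\pi)$. Taylor's formula and the moment bounds $E|\bar\pi_n-\pi|^a\le C_an^{-a/2}$ then give

$$|E_\pi S_nq-q(\pi)|\le Cn^{-\alpha/2}.\tag{A.2}$$

Choose $\epsilon,\eta>0$ so that the closed $2\epsilon$-neighborhood of $\Sigma$ lies in the interior of the simplex, and all coordinates of $q$ are at least $2\eta$ on it. Let $W_k$ be the $\epsilon2^{-k}$-neighborhood of $\Sigma$.

Suppose $h(\pi)=E_\pi U$, where $U$ is a function of $n'$ draws and $|U|\le a$. By a change of measure and (A.1), $|h|\le Ca$ at complex points within $n'^{-1/2}$ of the $2\epsilon$-neighborhood. By Cauchy's estimates, the derivatives of $h$ of order $i\le m$ on that neighborhood are at most $Can'^{\,i/2}$. So at $\pi\in W_0$, the Taylor polynomial of degree $m-1$ approximates $h(\pi')$ within $Can'^{\,m/2}|\pi'-\pi|^m$. For $|\pi'-\pi|>\epsilon$ this bound follows from $|h|\le a$ on the simplex and the bounds on the Taylor coefficients. Therefore

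$$|E_\pi S_nh-h(\pi)|\le Ca\,(n'/n)^{m/2},\qquad\pi\in W_0.\tag{A.3}$$

For a large integer $\Lambda\ge16$ put $n_k=\Lambda^{k+1}$ and $a_k=\bar c\Lambda^{-k\beta}$. Take $\Lambda$ so large that $\sum_{k\ge1}a_k\le\eta$. Put $r_0=q$, and define recursively:

- $U_0=S_{n_0}q$ if all its coordinates are at least $\eta$, and the uniform probability vector otherwise;
- for $k\ge1$, $U_k=S_{n_k}r_k$ if its norm is at most $a_k$, and $0$ otherwise;
- $r_{k+1}(\pi)=r_k(\pi)-E_\pi U_k$.

Then $|U_k|\le a_k$ for all $k$, and the $r_k$ are bounded on the simplex uniformly in $k$ and $\Lambda$. The vector $U_0$ is a probability vector with coordinates at least $\eta$. For $k\ge1$ the coordinates of $U_k$ sum to zero.

We claim that, for $\Lambda$ large, $|r_k|\le\Lambda^{-k\beta}$ on $W_k$ for all $k\ge1$. Let $k\ge 0$, assume the claim for $k$ if $k\ge1$, and let $\pi\in W_{k+1}$.

For $k\ge1$ we have $U_k=S_{n_k}r_k$ whenever all the $\bar\pi_{ln_k}$ lie within $\epsilon2^{-k-1}$ of $\pi$. For $k=0$ the same holds with a fixed small distance, by uniform continuity of $q$. By Hoeffding's inequality the exceptional event has probability at most $Ce^{-cn_k4^{-k}}\le Ce^{-c\sqrt{n_k}}$. Applying (A.2) and (A.3) to $r_k=q-\sum_{i<k}EU_i$, we get
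$$|r_{k+1}(\pi)|\le Cn_k^{-\alpha/2}+C\sum_{i<k}\Lambda^{-i\beta-(k-i)m/2}+Ce^{-c\sqrt{n_k}},$$
with constants independent of $k$ and $\Lambda$. After multiplication by $\Lambda^{(k+1)\beta}=n_k^\beta$, the right side is at most
$$C\Lambda^{\beta-\alpha/2}+C\sum_{j\ge1}\Lambda^{-j(m/2-2\beta)}+C\sup_{n\ge\Lambda}n^\beta e^{-c\sqrt n}.$$
This is less than one for large $\Lambda$, which proves the claim. In particular $q(\pi)=\sum_{k\ge0}E_\pi U_k$ on $\Sigma$.

Now choose a level $k\ge1$ with probability $a_k/\eta$, and draw the output from the probability vector $U_0+(\eta/a_k)U_k$. With the remaining probability choose level $0$, and draw the output from $U_0$. The law of the output is $q(\pi)$. Level $k$ uses $mn_k$ draws, so $\Pr(N>n)=O(n^{-\beta})$. $\square$

**Proof of Lemma 5.3:** Fix $e\in I$. Let $N_k$ be the number of uses of $e$ at times in $[4^k,4^{k+1})$, for $k\ge0$. Then $h_k(p)=E_pN_k$ is a polynomial on the affine space of arrays with the given zero pattern and unit row sums. On $\Pi$ we have $y_e^u=\sum_kh_k$, and by Lemma 2.1,
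$$h_k\le M\Pr(\tau>4^k)\le C4^{-k\beta}.$$

Let $p\in\Pi$, and let $p'$ be a complex point of the affine space with $|p'-p|\le2^{-k}$. Then $h_k(p')=E_p[N_k\ell]$, where $\ell$ is the product of the ratios $p'/p$ over the transitions made outside the passive classes before time $4^{k+1}$. Successive conditioning and (A.1) give
$$E_p|\ell|^r\le(1+C_r4^{-k})^{4^{k+1}}\le e^{4C_r}.$$
Since $N_k\le4^{k+1}$, Hölder's inequality yields
$$|h_k(p')|\le C\,4^{k/r}\,h_k(p)^{1-1/r}.$$
Fix $\alpha<\alpha'<2\beta$. For $r$ large the right side is at most $C2^{-k\alpha'}$. By Cauchy's estimates, the derivatives of $h_k$ of order $i$ are $O(2^{k(i-\alpha')})$ at real points within $2^{-k-1}$ of $\Pi$.

Let $\chi_k$ be a smooth function that equals one on $\Pi$, is supported in this neighborhood, and has derivatives of order $i$ that are $O(2^{ki})$. The $C^\alpha$ norm of $\chi_kh_k$ is $O(2^{k(\alpha-\alpha')})$. Hence $\sum_k\chi_kh_k$ is a $C^\alpha$ function on the affine space, and it equals $y^u_e$ on $\Pi$. Composing it with the orthogonal projection extends it to the ambient space. $\square$

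## REFERENCES

[1] Altman E. and A. Shwartz, "Adaptive control of constrained Markov chains", *IEEE Trans. Automatic Control* 36, pp. 454-462, 1991.

[2] Altman E. and A. Shwartz, "Adaptive control of constrained Markov chains: criteria and policies", *Ann. Oper. Res.* 28, pp. 101-134, 1991.

[3] Bochnak J., M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

[4] Borkar V. and P. Varaiya, "Adaptive control of Markov chains, I: finite parameter set", *IEEE Trans. Automatic Control* 24, pp. 953-957, 1979.

[5] Brázdil T., V. Brožek, K. Chatterjee, V. Forejt and A. Kučera, "Markov decision processes with multiple long-run average objectives", *Logical Methods in Computer Science* 10, 2014.

[6] Brown A. L., "Set valued mappings, continuous selections, and metric projections", *J. Approx. Theory* 57, 1989.

[7] Butzer P. L., "Linear combinations of Bernstein polynomials", *Canad. J. Math.* 5, 1953.

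[8] Chen L., R. Jain and H. Luo, "Learning infinite-horizon average-reward Markov decision processes with constraints", arXiv:2202.00150, 2022.

[9] Chen Z., "Online resource allocation with an endogenous Markov state: fewer LP solves earn more", arXiv:2610.09577, 2026.

[10] Daniilidis A. and C. H. J. Pang, "Continuity and differentiability of set-valued maps revisited in the light of tame geometry", *J. London Math. Soc.* 83, 2011.

[11] de Alfaro L., *Formal Verification of Probabilistic Systems*, Ph.D. thesis, Stanford University, 1997.

[12] Derman C., *Finite State Markovian Decision Processes*, Academic Press, 1970.

[13] Dantzig G. B., J. Folkman and N. Shapiro, "On the continuity of the minimum set of a continuous function", *J. Math. Anal. Appl.* 17, pp. 519-548, 1967. (The sensitivity theory on which [1] is based.)

[14] Dughmi S., J. Hartline, R. Kleinberg and R. Niazadeh, "Bernoulli factories and black-box reductions in mechanism design", arXiv:1703.04143, 2017.

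[15] Fefferman C. and J. Kollár, "Continuous solutions of linear equations", in *From Fourier Analysis and Number Theory to Radon Transforms and Geometry*, Springer, 2013.

[16] Holtz O., F. Nazarov and Y. Peres, "New coins from old, smoothly", *Constr. Approx.* 33, 2011.

[17] Hordijk A. and L. C. M. Kallenberg, "Constrained undiscounted stochastic dynamic programming", *Math. Oper. Res.* 9, 1984.

[18] Keane M. S. and G. L. O'Brien, "A Bernoulli factory", *ACM Trans. Modeling and Computer Simulation* 4, 1994.

[19] Koiran P., M. Cosnard and M. Garzon, "Computability with low-dimensional dynamical systems", *Theoret. Comput. Sci.* 132, 1994.

[20] Kumar P. R., "A survey of some results in stochastic adaptive control", *SIAM J. Control Optim.* 23, pp. 329-380, 1985.

[21] Mandl P., "Estimation and control in Markov chains", *Adv. Appl. Probab.* 6, pp. 40-60, 1974.

[22] Minsky M., *Computation: Finite and Infinite Machines*, Prentice-Hall, 1967.

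[23] Nacu Ş. and Y. Peres, "Fast simulation of new coins from old", *Ann. Appl. Probab.* 15, 2005.

[24] Paes Leme R. and J. Schneider, "Multiparameter Bernoulli factories", arXiv:2202.07216, 2022.

[25] Raskin J.-F. and O. Sankur, "Multiple-environment Markov decision processes", *Proc. FSTTCS*, 2014.

[26] Rhee C.-H. and P. W. Glynn, "Unbiased estimation with square root convergence for SDE models", *Oper. Res.* 63, 2015.

[27] Ross K. W. and R. Varadarajan, "Multichain Markov decision processes with a sample path constraint: a decomposition approach", *Math. Oper. Res.* 16, 1991.

[28] Singh R., A. Gupta and N. B. Shroff, "Learning in constrained Markov decision processes", *IEEE Trans. Control of Network Systems* 10, 2023.

[29] Taylor J., "Dice enterprises and polynomial approximation: uniform query tails", arXiv:2610.38964, 2026.

[30] Yu K., S. Bae and D. Lee, "Learning infinite-horizon average-reward CMDPs via state augmentation", arXiv:2609.39093, 2026.
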